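# Sharp rates for testing thinning dispersion in INAR(1) models under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pseudo-variance method of Armillotta and Gorgi tests whether the thinning operator of an INAR model has binomial, Poisson or geometric dispersion, and uses the accepted restriction in estimation. Its theory assumes eight moments. We determine how far this assumption can be relaxed. We consider stationary INAR(1) models whose autoregressive coefficient is bounded away from one and whose innovation probabilities at 0 and 1 are bounded away from zero. Under fixed, sufficiently large bounds on the $p$-th moment of the counting variable and the $q$-th moment of the innovation, we find the minimax separation rate for all $p>2$ and $q>0$, up to constants. It is $T^{-1/2}$ if and only if $p\ge4$ and $q\ge4$. Heavy innovations slow it down, but it stops deteriorating once $q$ falls below $\min\{2,(p+1)/2\}$. A test based on conditional Laplace transforms attains the rate and adapts to $q$, while the quasi-likelihood Wald test is polynomially suboptimal whenever $q<\min(p,4)$. Finally, for power-law innovations with finite variance and infinite fourth moment, and a counting law with full support and finite variance, a valid thinning restriction does not lower the information bound for the mean parameters.

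*Keywords:* Heavy tails, integer-valued autoregressions, minimax testing, quasi-maximum likelihood.

*JEL codes:* C12, C14, C22.

## 1 Introduction

INteger-valued AutoRegressive (INAR) models (Al-Osh and Alzaid, 1987; McKenzie, 1988) describe a count as a thinned version of the previous count plus an innovation. Under general thinning (Latour, 1998), each unit is replaced by an independent copy of a counting variable, so the first-order model is a Galton–Watson process with immigration. Binomial, Poisson and geometric thinning give the same conditional mean. They differ in how the variance $b$ of the counting variable depends on its mean $a$.

Inference on $b$ is usually based on squared residuals. Winnicki (1991) develops least squares and weighted least squares estimators. Armillotta and Gorgi (2024), henceforth AG, use a Pseudo-Variance Quasi-Maximum Likelihood Estimator (PVQMLE) to build a Wald test of restrictions $b=g(a)$, with both distributions unspecified. They also show that imposing a valid restriction can improve the estimation of the mean parameters. Their limit theory for INAR models (AG, Theorem 4) requires eight moments of both the counting variable and the innovation.

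Under heavy tails, limit laws are available for particular least squares estimators. Barczy et al. (2021) treat the offspring mean in the stationary case, and Ma and Wang (2010) treat the variances in the critical case. For an observed iid sample with $p\in(2,4]$ moments, the best rate for a variance is $T^{-(1-2/p)}$; see Devroye et al. (2016) for the underlying result on means. We are not aware of corresponding bounds for the thinning variance. Here the counting variables are seen only through a sum that includes the innovation, and their number is determined by past innovations.

In this paper, we find the smallest violation of $b=g(a)$ that can be detected when the counting variable has $p>2$ bounded moments and the innovation has $q>0$ bounded moments. Under conditions A1–A3 below, with a sufficiently large moment bound, it is of order $T^{-\gamma}$, where

$$
\gamma=\gamma(p,q)=\frac{p-2}{2p-\rho},\qquad \rho=\min\{p,\,4,\,\max(q,q_*)\},\qquad q_*=\min\Big\{2,\frac{p+1}{2}\Big\}. \tag{1}
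$$

Two effects compete in (1). A rare large value of the counting variable can pass for a large innovation, so heavy innovations hide thinning dispersion. However, a large innovation also creates many units, whose thinning is observed in the next period. Below $q_*$ the second effect prevents any further loss. For example, with $p=8$ the rate is never worse than $T^{-3/7}$, even if the innovations have no mean. The Wald test has no polynomial separation rate when $q\le2$.

We also show that the need for a fourth innovation moment is not due to uniformity alone. At fixed laws with power-law innovations of finite variance and infinite fourth moment, no test detects all violations of order larger than $T^{-1/2}$. If the counting law has full support, the restriction also brings no efficiency gain.

Section 2 defines the model and the estimator. Section 3 gives matching upper and lower bounds. Section 4 turns to tests and Section 5 to efficiency. Section 6 concludes. All proofs are in Appendix A.

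## 2 Specification and estimation

### 2.1 Model and restrictions

We observe $Y_0,\dots,Y_T$ from the stationary solution of

$$
Y_t=\sum_{i=1}^{Y_{t-1}}X_{t,i}+\varepsilon_t ,\qquad t\in\mathbb Z. \tag{2}
$$

The variables $X_{t,i}\sim F$ and $\varepsilon_t\sim G$ are independent and take non-negative integer values. We write $X$ and $\varepsilon$ for generic copies, and set $a=\mathrm EX<1$ and $b=\mathrm V(X)$. The null hypothesis is

$$
H_0:\ r=0,\qquad r=b-g(a),\qquad g(a)=a+\kappa a^2. \tag{3}
$$

Throughout, $\kappa\in\{-1,0,1\}$ is fixed. These values give the binomial, Poisson and geometric restrictions tested by AG.

Let $\theta=(\omega_1,a,\omega_2,b)'$, where $\omega_1$ and $\omega_2$ stand for the innovation mean and variance. The unrestricted PVQMLE $\hat\theta$ maximizes $\sum_t l_t(\theta)$ over a compact set $\Theta\subset\{\omega_2>0,\ b\ge0\}$, where

$$
l_t(\theta)=-\frac12\log(\omega_2+bY_{t-1})-\frac{(Y_t-\omega_1-aY_{t-1})^2}{2(\omega_2+bY_{t-1})}.
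$$

The Wald statistic of AG (Proposition 2) is

$$
W_T=T\,r(\hat\theta)^2\big/\big(\hat R\hat H^{-1}\hat I\hat H^{-1}\hat R'\big).
$$

Here $\hat R=\partial r(\hat\theta)/\partial\theta'$, and $\hat H$ and $\hat I$ are the sample means of $-\nabla^2l_t(\hat\theta)$ and $\nabla l_t(\hat\theta)\nabla l_t(\hat\theta)'$.

### 2.2 An estimator based on Laplace transforms

Let $\Lambda(u)=\log \mathrm Ee^{-uX}$ for $u\ge 0$, so that $a=-\Lambda'(0)$ and $b=\Lambda''(0)$. Without any moment condition,

$$
\mathrm E(e^{-uY_t}\mid Y_{t-1})=e^{\Lambda(u)Y_{t-1}}\,\mathrm Ee^{-u\varepsilon}. \tag{4}
$$

Identities of this type underlie generating-function tests of fit (Hudecová et al., 2015). We use (4) to estimate $\Lambda$ near zero, and then differentiate by Richardson extrapolation. The main issue is the choice of the step and of the states $Y_{t-1}$ at which (4) is used.

For $L\in\{1,2,4,\dots\}$, let $N_L$ be the number of $t\in\{1,\dots,T\}$ with $L\le Y_{t-1}<2L$, and let $\langle\cdot\rangle_L$ be the average over those $t$. Define $N_0$ and $\langle\cdot\rangle_0$ in the same way for $Y_{t-1}=0$. Let $\hat\Lambda_L(u)$ be the unique solution of

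$$
\big\langle \exp\{-uY_t-\hat\Lambda_L(u)Y_{t-1}\}\big\rangle_L=\big\langle \exp\{-uY_t\}\big\rangle_0 . \tag{5}
$$

Put $J=\lceil p\rceil$. Define weights by the Vandermonde systems

$$
\sum_{j=1}^Jw_jj^k=2\cdot\mathbf 1\{k=2\},\qquad \sum_{j=1}^Jw'_jj^k=-\mathbf 1\{k=1\},\qquad k=0,\dots,J-1 .
$$

The tail of the innovations at scale $1/s$ is measured by

$$
m(s)=\mathrm E\big[(s\varepsilon)^4e^{-s\varepsilon}\big],\qquad 
\hat m(s)=\frac1{N_0}\sum_{t=1}^{T-1}\mathbf 1\{Y_{t-1}=0\}(sY_t)^4e^{-sY_t}.
$$

Let $\bar p=\min(p,4)$ and $h(z)=z^3e^{-z/2}$. The estimator is computed in three steps.

1. Let $\hat s$ be the smallest $s\in\{1,\frac12,\frac14,\dots\}$ such that
$$\hat v(s):=s^{\bar p}+\min\{\hat m(s),s^{q_*}\}\le Ts^{2p}.$$
2. If $\hat m(\hat s)\le\hat s^{q_*}$, set $\hat L=1$. Otherwise let $\hat L$ maximize $N'_L\,h(\hat sL)$, where $N'_L$ counts the $t\le T-1$ with $Y_{t-1}=0$ and $L\le Y_t<2L$.
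3. Set
$$
\hat a=\frac1{\hat s}\sum_{j=1}^Jw'_j\hat\Lambda_{\hat L}(j\hat s),\qquad 
\hat b=\frac1{\hat s^2}\sum_{j=1}^Jw_j\hat\Lambda_{\hat L}(j\hat s),\qquad \hat r=\hat b-g(\hat a).
$$

If $N_0N_1=0$, these quantities are defined arbitrarily. With light innovations, the estimator compares transitions from the states 0 and 1. With heavy innovations, it uses the states that those innovations produce. It depends on $p$ but not on $q$.

## 3 Asymptotic theory

Fix $\bar a\in[1/2,1)$ and $M\ge2$. For $p>2$ and $q>0$, let $\mathcal C(p,q)$ be the class of stationary laws of (2) that satisfy the following conditions.

**A1.** $a\le\bar a$.

**A2.** $G(0)\ge1/M$ and $G(1)\ge1/M$.

**A3.** $\mathrm EX^p\le M$ and $\mathrm E\varepsilon^q\le M$.

A1 keeps the process away from a unit root. A2 ensures that two distinct states are visited regularly, which separates the thinning from the innovation. A3 replaces the eighth-moment condition. Since the variables are integer-valued, the classes decrease as $p$ or $q$ increases.

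**Theorem 1.** *Let $p>2$ and $q>0$. Uniformly over $\mathcal C(p,q)$, as $T\to\infty$,*

$$
|\hat b-b|+|\hat r-r|=O_P(\hat s^{\,p-2})\qquad\text{and}\qquad \hat s^{\,p-2}=O_P(T^{-\gamma(p,q)}).
$$

The next result, obtained by Le Cam's two-point method, shows that the exponent cannot be improved.

**Theorem 2.** *Let $p>2$, $q>0$, and let $M$ exceed a constant $M_0(p,q)$. For every $\delta>0$ there is $c>0$ such that the following holds for all large $T$.*

*(a) There are $P_0,P_1\in\mathcal C(p,q)$ with $r(P_0)=0$ and $r(P_1)\ge cT^{-\gamma(p,q)}$ under which the laws of $(Y_0,\dots,Y_T)$ are within $\delta$ in total variation. They have the same innovation distribution and finite moments of all orders.*

*(b) If $\kappa\in\{0,1\}$, the same is true with $r(P_1)\le-cT^{-\gamma(p,q)}$ and with the counting law of $P_1$ supported on $\{0,1,2\}$.*

Since the two laws share their innovation distribution, the lower bound also applies when that distribution is known. Table 1 lists the cases of (1).

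**Table 1.** The optimal exponent.

| Moments | $\gamma(p,q)$ |
|---|---|
| $p\ge4$ and $q\ge4$ | $1/2$ |
| $p<4$ and $q\ge p$ | $1-2/p$ |
| $q_*\le q<\min(p,4)$ | $(p-2)/(2p-q)$ |
| $p\ge3$ and $q<2$ | $(p-2)/(2p-2)$ |
| $p<3$ and $q<(p+1)/2$ | $2(p-2)/(3p-1)$ |

The first two rows are the rates for an observed sample from $F$. In the third row, the innovations hide the tail of $F$. In the last two rows, lowering $q$ has no further cost.

## 4 Testing restrictions

### 4.1 Optimal tests

Consider the test that rejects (3) when $|\hat r|>D\hat s^{\,p-2}$.

**Corollary 1.** *Let $p>2$, $q_0>0$ and $\alpha\in(0,1)$. There is $D$ such that, for all large $T$, this test has size at most $\alpha$ over the null laws in $\mathcal C(p,q_0)$. Moreover, for every $q\ge q_0$:*

*(a) if $T^{\gamma(p,q)}\Delta_T\to\infty$, its power tends to one uniformly over the laws in $\mathcal C(p,q)$ with $|r|\ge\Delta_T$;*

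*(b) if $T^{\gamma(p,q)}\Delta_T\to0$ and $M\ge M_0(p,q)$, every test of size at most $\alpha$ on $\mathcal C(p,q)$ has worst-case power at most $\alpha+o(1)$ over those laws.*

A test calibrated for very heavy innovations therefore loses nothing in rate when they are light.

Adaptation to $p$ depends on the restriction. For the Poisson and geometric restrictions, Theorem 2(b) rules it out. A test that is valid on $\mathcal C(p,q)$ cannot detect underdispersion at a faster rate, even against bounded counting variables. This asymmetry is of the kind studied by Donoho (1988).

The binomial restriction is different, because then $r=\mathrm EX(X-1)$. Its null hypothesis forces $X$ to be Bernoulli and so does not depend on $p$.

**Corollary 2.** *Let $\kappa=-1$, $q_0>0$ and $\alpha\in(0,1)$. There is a single test with size at most $\alpha$ on $\mathcal C(p,q_0)$ for every $p>2$ that has the following property. For all $p>2$, $q\ge q_0$ and $\gamma'<\gamma(p,q)$, its power tends to one uniformly over the laws in $\mathcal C(p,q)$ with $r\ge T^{-\gamma'}$.*

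### 4.2 Comparison to the Wald test

A single large innovation can dominate both the numerator and the denominator of $W_T$.

**Proposition 1.** *Let $p>2$, $2<q<4$ and $M\ge\max(2^p,128)$. Suppose that $(\frac12,\frac14,\frac14,g(\frac14))'$ is interior to $\Theta$. If $0\le\Delta_T=o(T^{-(1-2/q)})$, there are $P_T\in\mathcal C(p,q)$ with $r(P_T)=\Delta_T$ such that, for every critical value $c>1$,*

$$
\limsup_{T\to\infty}P_T(W_T>c)\le1-e^{-1}.
$$

For $2<q<\min(p,4)$,

$$
\gamma(p,q)-\Big(1-\frac2q\Big)=\frac{(p-q)(4-q)}{q(2p-q)}>0,
$$

so the Wald test loses a power of $T$. Letting $q\downarrow2$ and using the nesting of the classes shows that it has no polynomial separation rate for $q\le2$.

## 5 Efficiency of restricted estimators

We now fix a single law and ask whether the restriction helps to estimate $\psi=(\omega_1,a)'$.

**A4.** $a<1$, $b=g(a)$, $\mathrm E\varepsilon^2<\infty$ and $\mathrm E\varepsilon^4=\infty$. Moreover, $G(0)>0$ and $(G*G)(k)\le C\,G(k)$ for some $C$ and all $k$.

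The conditions on $G$ hold if $G(k)\asymp(1+k)^{-1-\beta}$ with $2<\beta\le4$. The counting law may have arbitrarily light tails.

A *direction* is a pair $(\dot F,\dot G)$ of finitely supported signed measures of total mass zero, with $\dot G$ carried by the support of $G$. Differentiating along $(F+\eta\dot F,G+\eta\dot G)$ at $\eta=0$ gives $\dot\psi$, $\dot r$ and the score $\dot\ell_t$ of the transition probability. All three are linear in the direction.

When $F$ has full support, the information bound for $u'\psi$ is the supremum of the Cramér–Rao bounds $(u'\dot\psi)^2/\mathrm E\dot\ell_t^2$ over all directions. The restricted bound is the supremum over directions with $\dot r=0$.

**Theorem 3.** *Let $P=(F,G)$ satisfy A4.*

*(a) There are laws $P_T=(F_T,G)$ with $\sum_ke^k|F_T(k)-F(k)|\to0$ and $\sqrt T\,r(P_T)\to\infty$ such that every test of asymptotic level $\alpha\in(0,1)$ at $P$ has power at most $\alpha+o(1)$ under $P_T$.*

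*(b) If $F(k)>0$ for all $k\ge0$, the restricted and unrestricted information bounds for $u'\psi$ coincide for every $u\in\mathbb R^2$.*

Thus the value of a restriction on the thinning can be destroyed by the tail of the innovation alone. Part (a) covers all three restrictions. Part (b) excludes the binomial one, which determines the whole counting law.

The proof shows that $r$ has zero information, in the sense of Chamberlain (1986) and van der Vaart (1991). The general link between local testability and efficiency gains is studied by Chen and Santos (2018).

## 6 Conclusions

Under A1–A3 with a sufficiently large moment bound, four moments of both distributions are necessary and sufficient for testing thinning dispersion at the rate $T^{-1/2}$. With fewer moments, the optimal rate is given by (1), and it remains polynomial when the innovations have no mean. The results concern first-order models and rates. The critical constant $D$ depends on the class and has not been optimized, and its finite-sample calibration is left open.

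## Appendix A Proofs of results

### A.1 Proofs

The constants $c$ and $C$ may change from line to line. In the proof of Theorem 1 and in Section A.2 they are uniform over $\mathcal C(p,q)$.

We use the Hájek–Rényi inequality for martingales (Chow, 1960) in the following form. If $D_i$ are martingale differences with $\mathrm ED_i^2\le V$, then for $n,z>0$,

$$
P\Big(\sup_{k\ge n}\Big|\frac1k\sum_{i\le k}D_i\Big|>z\Big)\le\frac{2V}{nz^2}. \tag{A.1}
$$

It applies to the averages $\langle\cdot\rangle_L$ after indexing their terms by the successive visits to the relevant set of states.

**Proof of Theorem 1.** Define

$$
e_j=\hat\Lambda_L(js)-\Lambda(js),\qquad \mathcal E(s,L)=\Big|\sum_jw_je_j\Big|+s\Big|\sum_jw'_je_j\Big|.
$$

Since $J-1<p\le J$, A3 shows that $\mathrm Ee^{-uX}$ equals its Taylor polynomial of degree $J-1$ up to $O(u^p)$. It is also at least $F(0)\ge1-\bar a$. Hence $\Lambda$ has an expansion of the same kind, starting with $-au+bu^2/2$. By the choice of weights,

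$$
|\hat a-a|+|\hat b-b|\le\hat s^{-2}\mathcal E(\hat s,\hat L)+C\hat s^{\,p-2}.
$$

As $g$ is locally Lipschitz, it suffices to bound $\hat s$ and to show that $\mathcal E(\hat s,\hat L)=O_P(\hat s^{\,p})$.

*The step.* Let $v(s)=s^{\bar p}+\min\{m(s),s^{q_*}\}$. Both $v(s)/s^4$ and $\hat v(s)/s^4$ are non-increasing. Since $2p>4$, the equation $v(s)=Ts^{2p}$ has a unique root $s_*\in(0,1]$ for $T\ge2$. It satisfies $s_*^{\bar p}\ge s_*^p\ge1/T$.

By A3, $m(s)\le Cs^{\min(q,4)}$. Therefore $v(s)\le Cs^\rho$ and

$$
s_*\le CT^{-1/(2p-\rho)}. \tag{A.2}
$$

Fix $\delta>0$ and let constants depend on it. By Lemma 1, $\min(N_0,N_1)\ge cT$ with probability at least $1-\delta$ for large $T$. The summands of $\hat m(s)$ are bounded and have variance at most $Cm(s)$. For any given $s$, (A.1) then yields, outside a further event of probability $\delta$,

$$
|\hat m(s)-m(s)|\le C\sqrt{m(s)/T}+C/T\le m(s)/2+C'/T. \tag{A.3}
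$$

At $s=s_*$ this gives $c\le\hat v(s_*)/v(s_*)\le C$. By monotonicity, $\hat v(s)/(Ts^{2p})$ is at most $C(s_*/s)^{2p-4}$ for $s\ge s_*$, and at least $c(s_*/s)^{2p-4}$ for $s\le s_*$. Hence $cs_*\le\hat s\le Cs_*$. Together with (A.2), this proves the second assertion.

The dyadic numbers in $[cs_*,Cs_*]$ form a set $\mathcal S$ of bounded cardinality. After enlarging the constants in (A.3), there is an event $\Omega$ of probability at least $1-3\delta$ on which $\min(N_0,N_1)\ge cT$, $\hat s\in\mathcal S$, and (A.3) holds for all $s\in\mathcal S$.

Fix $s\in\mathcal S$ and work on $\Omega\cap\{\hat s=s\}$. Write $m=m(s)$ and $\hat m=\hat m(s)$. On this event $\hat v(s)\le Ts^{2p}$, and in particular $Ts^p\ge1$. For $D\geq1$ we bound the probability that also $\mathcal E(s,\hat L)>Ds^p$.

*Case 1: $\hat m\le s^{q_*}$.* Here $\hat L=1$. By (A.3),

$$
s^4+s^{\bar p}+m\le C\hat v(s)\le CTs^{2p}.
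$$

Lemma 3 with $n=cT$ and $z=Ds^p$ bounds the probability by $C(D^{-2}+D^{-1}+T^{-1})$.

*Case 2: $\hat m>s^{q_*}$.* Now $T\ge s^{q_*-2p}$. Also $Ts^{q_*}\ge s^{q_*-p}\to\infty$. For large $T$, (A.3) gives $\hat m/2\le m\le3\hat m$, so that $m\ge s^{q_*}/2$.

Grouping the terms of $\hat m$ into dyadic bands gives

$$
N_0\hat m\le16\sum_LN'_L(sL)^4e^{-sL}\le16\,N'_{\hat L}h(s\hat L)\sum_LsL\,e^{-sL/2}\le CN'_{\hat L}h(s\hat L).
$$

Consequently,

$$
\min(N_0,N_{\hat L})\ge N'_{\hat L}\ge cTm/h(s\hat L).
$$

Since $N'_{\hat L}\le T$, we have $h(s\hat L)\ge cs^2$. Thus $\hat L\le Cs^{-1}\log(1/s)$, and $2\hat L\le s^{-2}$ for large $T$.

Apply Lemma 3 to each $L$ with $2L\le s^{-2}$, taking $n=cTm/h(sL)$, and add the bounds. For $i=0,1,2$, the dyadic sum $\sum_Lh(sL)L^{-i}$ is at most $Cs^i$. The probability is therefore at most

$$
\frac{C}{Tm}\left\{\frac{s^4+s^{\bar p+1}+ms^2}{D^2s^{2p}}+\frac{s}{Ds^p}+1\right\}.
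$$

Recall that $2q_*=\min(4,p+1)$, so $s^4+s^{\bar p+1}\le2s^{2q_*}$. The first term is then at most $Cs^{q_*}/(D^2Ts^{2p})\le C/D^2$. The second is at most $Cs^{p+1-2q_*}/D\le C/D$. The third tends to zero uniformly.

Summing over $\mathcal S$ and taking $D$ large completes the proof. $\square$

**Proof of Theorem 2.** Let $F_\Delta$ be the law on $\{0,1,2\}$ with mean $1/4$ and variance $g(1/4)+\Delta$. Its mass at 2 is $(1+\kappa)/32+\Delta/2$. It exists for small $\Delta\ge0$, and also for small $\Delta<0$ if $\kappa\ge0$.

Take independent variables $X^0\sim F_\Delta$, $\varepsilon^0\sim\text{Bernoulli}(1/2)$, $\Pi\sim\text{Poisson}(\eta)$ and $\Pi'\sim\text{Poisson}(\mu)$. For an integer $K$, let $Q$ and $Q'$ be the stationary laws with common innovation $\varepsilon^0+K\Pi'$ and with counting variables $X^0$ and $X^0+K\Pi$, respectively.

Put $\bar q=\max(q,q_*)$ and $\mu=K^{-\bar q}$. For a small $\lambda\in(0,1)$, choose

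$$
(K,\eta)=\begin{cases}\big(\lceil T^{1/(2p-\rho)}\rceil,\ \lambda K^{-p}\big)&\text{if }\rho<4,\\[2pt] \big(6,\ \lambda T^{-1/2}\big)&\text{if }\rho=4.\end{cases}
$$

In both cases $\eta K\to0$ and $\eta K^2\asymp\lambda T^{-\gamma}$. Moreover, $\mathrm E(K\Pi)^p\le CK^p\eta$ and $\mathrm E(K\Pi')^q\le CK^q\mu$. Hence $Q,Q'\in\mathcal C(p,q)$ for large $T$ if $M\ge M_0(p,q)$. All their moments are finite.

Since $K\ge6$ and $|g'|\le3$ on $[0,1]$,

$$
d:=r(Q')-r(Q)=\eta K^2-g(\tfrac14+\eta K)+g(\tfrac14)\ge\eta K^2/2.
$$

For (a) take $\Delta=0$ and $(P_0,P_1)=(Q,Q')$. For (b) take $\Delta=-d$ and $(P_0,P_1)=(Q',Q)$. It remains to bound the total variation distance.

Given $Y_{t-1}=x$, the variable $Y_t$ is a term with the same law in both models plus $K$ times an independent Poisson variable. The Poisson mean is $\mu$ under $Q$ and $\mu+\eta x$ under $Q'$. By data processing, the Kullback–Leibler divergence of the $Q$-transition relative to the $Q'$-transition is at most

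$$
\eta x-\mu\log(1+\eta x/\mu)\le f(x):=\min(\eta x,\ \eta^2x^2/\mu).
$$

Under $Q$, write $Y_t=Y_t^0+Y_t^1$, separating the units that descend from $\varepsilon^0$ and from $K\Pi'$. The stationary mean and variance formulas give

$$
\mathrm E(Y^0_t)^2\le C,\qquad \mathrm EY_t^1\le C\mu K\le C,\qquad \mathrm E(Y_t^1)^2\le C\mu K^2.
$$

Since $f(x+y)\le4f(x)+4f(y)$,

$$
\mathrm Ef(Y_t)\le C\min(\eta,\eta^2/\mu)+C\min(\eta\mu K,\eta^2K^2). \tag{A.4}
$$

We claim that the right side is at most $C\lambda/T$. If $\rho=4$, it is at most $C\eta^2$. If $\rho=p<4$, it is at most $C\eta$. In the remaining case $\rho=\bar q$, and $\eta^2/\mu\le\lambda K^{\rho-2p}\le\lambda/T$. Since $\rho\ge q_*$, at least one of the following applies:

- $\rho\ge2$, and then $\eta^2K^2\le\eta^2/\mu$;
- $\rho\ge(p+1)/2$, and then $\eta\mu K=\lambda K^{1-p-\rho}\le\lambda K^{\rho-2p}$.

This proves the claim.

Start both chains from zero at time $-T$. They are stochastically smaller than their stationary versions, and $f$ is increasing. The divergence between their paths up to time $T$ is thus at most $2T\,\mathrm Ef(Y_t)\le C\lambda$. Each chain can be coupled to agree with its stationary version from time 0 on, except with probability $\bar a^{\,T}\mathrm EY_t\to0$. Pinsker's inequality bounds the required distance by $C\sqrt\lambda+o(1)$, which is below $\delta$ for small $\lambda$. $\square$

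**Proof of Corollaries 1 and 2.** The size bound in Corollary 1 is the first assertion of Theorem 1 on $\mathcal C(p,q_0)$. Part (a) follows from both assertions on $\mathcal C(p,q)$. Part (b) follows from Theorem 2(a), since $\delta$ is arbitrary.

For Corollary 2, enumerate the rationals $p_i>2$. Let $\varphi_i$ be the test of Corollary 1 for $p_i$ at level $2^{-i}\alpha$, valid for $T\ge T_i$, where $T_i\ge i$. Reject if some $\varphi_i$ with $T_i\le T$ rejects. The null class is the same for all $i$, so the size is at most $\alpha$.

Given $p$, $q$ and $\gamma'$, continuity provides $p_i\le p$ with $\gamma(p_i,q)>\gamma'$. Now apply Corollary 1(a) on $\mathcal C(p_i,q)\supset\mathcal C(p,q)$. $\square$

**Proof of Proposition 1.** Let $P_T$ be the law $Q$ in the proof of Theorem 2, now with $\Delta=\Delta_T$, $\mu=1/T$ and $K=\lfloor T^{1/q}\rfloor$. It belongs to $\mathcal C(p,q)$, because $\mathrm E\varepsilon^q\le8(1+15K^q/T)\le128$. Note that $\sqrt T\ll K^2\ll T$.

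Write $Y_t=Y_t^0+Y_t^1$ as before. The parameter $\theta_T$ of $Y^0$ converges to $\theta_\infty=(\frac12,\frac14,\frac14,g(\frac14))'$. All moments of $Y^0_t$ are bounded in $T$. It can be coupled with the chain $Y^\infty$ having $\Delta=0$ so that $\mathrm E|Y_t^0-Y_t^\infty|\to0$. The uniform ergodic theorem for $Y^\infty$ therefore carries over to $Y^0$.

The mean and variance are correctly specified, so the limiting quasi-likelihood has its unique maximum at $\theta_\infty$. Its negative Hessian $H$ there is positive definite and block diagonal. With $\nu(y)=\frac14+g(\frac14)y$, the variance block is

$$
\tfrac12\,\mathrm E\big[(1,Y_t^\infty)'(1,Y_t^\infty)/\nu(Y_t^\infty)^2\big].
$$

With probability tending to $e^{-1}$, we have $Y_0^1=0$ and $\sum_{t=1}^T\Pi'_t=1$. Condition on this event, and let $\tau$ be the time of the burst. From time $\tau$ on, $Y^1$ is a subcritical branching process started at $K$, which dies out within $O_P(\log T)$ steps. Over the times affected by it,

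$$
\sum(1+Y_{t-1}+Y_t)^i=O_P(K^i),\qquad i=1,2.
$$

The bound $C(1+Y_{t-1}+Y_t)^2$ holds for $|l_t|$ on $\Theta$, and for $\|\nabla^2l_t\|$ near $\theta_\infty$. Since $K^2=o(T)$, the burst does not change the limits of their averages. Hence $\hat\theta\to\theta_\infty$ in probability, and the average negative Hessian converges to $H$ uniformly on shrinking neighborhoods of $\theta_\infty$.

For $t\ne\tau$ we have $Y_t\le2Y_{t-1}+1$, so $\|\nabla l_t\|\le C(1+Y_{t-1})$ near $\theta_\infty$. At $t=\tau$, for $\theta\to\theta_\infty$,

$$
\nabla l_\tau(\theta)=K^2\{\xi+o_P(1)\},\qquad \xi=\frac{(0,0,1,Y_{\tau-1})'}{2\nu(Y_{\tau-1})^2}.
$$

The summed score of $Y^0$ at $\theta_T$ is a martingale of order $O_P(\sqrt T)$. It follows that

$$
\hat\theta-\theta_T=\frac{K^2}{T}\{H^{-1}\xi+o_P(1)\},\qquad \hat I=\frac{K^4}{T}\{\xi\xi'+o_P(1)\}.
$$

Let $\zeta=RH^{-1}\xi$, where $R=\partial r(\theta_\infty)/\partial\theta'$. As $\Delta_T=o(K^2/T)$,

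$$
W_T=\frac{\{\zeta+o_P(1)\}^2}{\zeta^2+o_P(1)}.
$$

Inverting the variance block shows that $\zeta$ is a positive multiple of $(Y_{\tau-1}-\bar y)/\nu(Y_{\tau-1})^2$, where $\bar y$ is the mean of $Y_t^\infty$ weighted by $\nu^{-2}$. The weight is decreasing, so $0<\bar y\le\mathrm EY_t^\infty=2/3$. Since $Y_{\tau-1}$ is integer-valued and tight, $1/\zeta=O_P(1)$. Thus $W_T\to1$ in conditional probability, which proves the result. $\square$

**Proof of Theorem 3.** We first construct directions that change $r$ while carrying almost no information.

Let $\chi_K(k)=\min(k,K)^2$ and $A_K=\mathrm E\chi_K(\varepsilon)^2$. By A4, $A_K\to\infty$. Put $\sigma(k)=\chi_K(k)G(k)\mathbf 1\{k\le K'\}$, with $K'$ so large that

$$
B_K:=\sum_kk^2\sigma(k)\ge A_K/2.
$$

The total mass $|\sigma|$ is at most $\mathrm E\varepsilon^2$. Take $\dot G=0$ and $\dot F=\sigma-|\sigma|\delta_0$, where $\delta_0$ is the unit mass at zero. By the Cauchy–Schwarz inequality, $0\le\dot a\le C\sqrt{B_K}$. Hence

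$$
\dot r=B_K-\{2a+g'(a)\}\dot a\sim B_K.
$$

The transition law from $x$ is $F^{*x}*G$, with derivative $xF^{*(x-1)}*\dot F*G$. Since $\chi_K$ is increasing, A4 gives $\sigma*G\le\chi_K\,(G*G)\le C\chi_KG$ pointwise. Also $F^{*(x-1)}\le F^{*x}/F(0)$. Therefore

$$
|\dot\ell_t|\le CY_{t-1}\,\mathrm E[1+\chi_K(\varepsilon_t)\mid Y_{t-1},Y_t].
$$

Under A4, $\mathrm EY_t^2<\infty$, so Jensen's inequality gives $\mathrm E\dot\ell_t^2\le C(1+A_K)$. Dividing $\dot F$ by $\dot r$, we obtain directions $(\dot F_K,0)$ with

$$
\dot r=1,\qquad \dot\psi\to0,\qquad I_K:=\mathrm E\dot\ell_t^2\to0\quad\text{as }K\to\infty. \tag{A.5}
$$

(a) Fix $K$ and $z>0$, and let $\eta=z/\sqrt T$. For large $T$, $F+\eta\dot F_K$ is a probability law with mean below one, since it only moves a small mass upward from zero. It has $\sqrt T\,r\to z$. Its stationary marginal converges to that of $P$ in total variation, by monotone coupling and convergence of the stationary mean.

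Let $1+U_t$ be the ratio of its transition probability to that of $P$. Then $U_t$ is a martingale difference under $P$. Expand $(F+\eta\dot F_K)^{*x}$ by the binomial formula, and use $|\dot F_K|\le C_KG$, $G*G\le CG$ and $F^{*(x-j)}\le F(0)^{-j}F^{*x}$. Whenever $\eta Y_{t-1}\le1$, this gives

$$
|\dot\ell_t|\le C_KY_{t-1},\qquad |U_t-\eta\dot\ell_t|\le C_K(\eta Y_{t-1})^2.
$$

Since $\mathrm EY_t^2<\infty$, we have $\max_{t\le T}\eta Y_t\to0$ and $\sum_{t\le T}(\eta Y_t)^4\to0$ in probability. So the martingale $\sum(U_t-\eta\dot\ell_t)$ is $o_P(1)$, $\max|U_t|=o_P(1)$, and $\sum U_t^2\to z^2I_K$. By the martingale central limit theorem, the log-likelihood ratio given $Y_0$ converges in law to $N(-z^2I_K/2,\ z^2I_K)$.

The Neyman–Pearson lemma then bounds the asymptotic power by $\Phi(\Phi^{-1}(\alpha)+z\sqrt{I_K})$, where $\Phi$ is the standard normal distribution function. More generally, the limiting total variation distance between the sample laws is $2\Phi(z\sqrt{I_K}/2)-1$. Choose $z_K\to\infty$ with $z_K^2I_K\to0$, and let $K=K_T\to\infty$ slowly enough. The distance then tends to zero, $\sqrt T\,r(P_T)\to\infty$, and $\sum_ke^k|F_T(k)-F(k)|\to0$.

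(b) Given any direction, subtract $\dot r$ times $(\dot F_K,0)$. The new direction has $\dot r=0$. Since $F$ has full support, the implicit function theorem, applied along $\dot F_K$, makes it tangent to a two-sided curve of laws that satisfy $r=0$ exactly. By (A.5), its derivative $\dot\psi$ converges to that of the original direction, and its score converges in $L^2$. Every unrestricted Cramér–Rao bound is thus a limit of restricted ones. The reverse inequality is immediate. $\square$

### A.2 Technical lemmas

**Lemma 1.** *Under A1–A3 the stationary solution of (2) exists, and $T/N_0$ and $T/N_1$ are $O_P(1)$ uniformly over $\mathcal C(p,q)$.*

**Proof.** The stationary solution is the sum over $k\ge0$ of the units descending from $\varepsilon_{t-k}$. Given $\varepsilon_{t-k}$, the $k$-th term has mean $a^k\varepsilon_{t-k}$. With $q'=\min(q,1)$, subadditivity and Jensen's inequality give $\mathrm EY_t^{q'}\le M/(1-\bar a^{q'})$.

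By Markov's inequality, for each $\delta>0$ there is $x_0$ such that, with probability at least $1-\delta$, half of the observations or more are at most $x_0$. For $i=0,1$ and $x\le x_0$,

$$
P(Y_t=i\mid Y_{t-1}=x)\ge(1-\bar a)^{x_0}/M.
$$

Up to one term, $N_i$ is the sum of these conditional probabilities over all $t$ plus a martingale with variance at most $T$. The claim follows. $\square$

For the remaining lemmas, put

$$
Z_t(u)=\frac{e^{-uY_t}}{\mathrm E(e^{-uY_t}\mid Y_{t-1})},\qquad V(x)=s^4x^2+s^{\bar p}x+m(s).
$$

**Lemma 2.** *Assume A1–A3, $0<s\le1$ and $x\le s^{-2}$. Conditionally on $Y_{t-1}=x$, we have $\mathrm EZ_t(js)^2\le C$ for $j\le J$. Moreover, $\sum_jw_jZ_t(js)$ and $s\sum_jw'_jZ_t(js)$ have mean zero and variance at most $CV(x)$.*

**Proof.** Drop the index $t$ and let $\mathrm E_u[\,\cdot\,]=\mathrm E[\,\cdot\,Z(u)]$. Under $\mathrm E_u$, the $x$ counting variables and the innovation remain independent. Their normalizing constants are at least $1-\bar a$ and $1/M$, respectively. Hence $\Lambda''(u)=\mathrm V_u(X)\le C$ for all $u\ge0$. For $u\ge s$ we also have

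$$
\mathrm E_uX^4\le Cs^{\bar p-4},\qquad \mathrm E_u\varepsilon^2\le\mathrm E_u\varepsilon^4\le Cs^{-4}m(s).
$$

Let $u\in[s,Js]$, $u'\in\{u,2u\}$ and $\mu_u=\mathrm E_uY$. Then $|\mathrm E_{u'}X-\mathrm E_uX|\le Cs$. The moment formulas for independent sums and the condition $xs^2\le1$ give

$$
\begin{aligned}
\mathrm E_{u'}(Y-\mu_u)^4&\le C\{x^2+xs^{\bar p-4}+x^4s^4+s^{-4}m(s)\}\le Cs^{-4}V(x),\\
\mathrm E_{u'}(Y-\mu_u)^2&\le C\{x+x^2s^2+s^{-4}m(s)\}\le Cs^{-4}V(x).
\end{aligned}
$$

Next,

$$
\mathrm EZ(u)^2\le M^2\exp\{x[\Lambda(2u)-2\Lambda(u)]\}\le M^2e^{Cxs^2}\le C,
$$

and $\mathrm E[\,\cdot\,Z(u)^2]=\mathrm EZ(u)^2\cdot\mathrm E_{2u}[\,\cdot\,]$. The derivatives of $Z$ are

$$
Z'(u)=-(Y-\mu_u)Z(u),\qquad Z''(u)=\{(Y-\mu_u)^2-\mathrm V_u(Y)\}Z(u).
$$

By the preceding bounds, both have $L^2$ norm at most $Cs^{-2}V(x)^{1/2}$ on $[s,Js]$.

The weights $w_j$ annihilate affine functions and the weights $w'_j$ annihilate constants. Since $\mathrm EZ(u)=1$, the two sums have mean zero. Taylor's formula with integral remainder bounds their $L^2$ norms by $Cs^2\sup_u\|Z''(u)\|_2$ and $Cs^2\sup_u\|Z'(u)\|_2$, respectively. $\square$

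**Lemma 3.** *Assume A1–A3 and $0<s\le1$. If $L\in\{1,2,4,\dots\}$ and $2L\le s^{-2}$, then for all $n,z>0$,*

$$
P\big(\min(N_0,N_L)\ge n,\ \mathcal E(s,L)>z\big)\le\frac Cn\left\{\frac{V(L)}{L^2z^2}+\frac1{Lz}+1\right\}.
$$

**Proof.** Write $Z_j=Z_t(js)$. By (4), equation (5) is equivalent to

$$
\langle Z_j\exp(-e_jY_{t-1})\rangle_L=\langle Z_j\rangle_0. \tag{A.6}
$$

Let $B$ be the largest absolute value among

$$
\langle Z_j-1\rangle_0,\qquad \langle Z_j-1\rangle_L,\qquad \langle(Z_j-1)Y_{t-1}/L\rangle_L,\qquad j\le J.
$$

Suppose that $B\le1/2$. Since $Y_{t-1}\ge L$ in the band, (A.6) gives

$$
L|e_j|\le\big|\log(\langle Z_j\rangle_L/\langle Z_j\rangle_0)\big|\le4B.
$$

Since also $Y_{t-1}<2L$, a second-order expansion of (A.6) yields

$$
e_j\langle Y_{t-1}\rangle_L=\langle Z_j\rangle_L-\langle Z_j\rangle_0+O(B^2).
$$

The factor $\langle Y_{t-1}\rangle_L\ge L$ does not depend on $j$. Taking the two weighted sums, we obtain

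$$
L\,\mathcal E(s,L)\le\sum_{i\in\{0,L\}}\Big(\Big|\Big\langle\sum_jw_jZ_j\Big\rangle_i\Big|+\Big|\Big\langle s\sum_jw'_jZ_j\Big\rangle_i\Big|\Big)+CB^2.
$$

Now apply (A.1) and Lemma 2 on the event $\min(N_0,N_L)\ge n$. The sum exceeds $Lz/2$ with probability at most $CV(L)/(nL^2z^2)$. The term $CB^2$ exceeds $Lz/2$ with probability at most $C/(nLz)$. Finally, $B>1/2$ has probability at most $C/n$. $\square$
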